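\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\kNN}{\mathsf{kNN}}
\newcommand{\closkNN}{\overline{\mathsf{kNN}}}
\newcommand{\SYM}{\mathsf{SYM}}
\newcommand{\THR}{\mathsf{THR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Superpolynomial Lower Bounds for $k$-Nearest Neighbors\\ with Superlinear $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-nearest neighbors representation computes a Boolean function by a majority vote among the $k$ labeled vectors (anchors) closest to the input. DiCicco, Podolskii and Reichman proved that the inner product function on $n$ variables needs $2^{\Omega(n/k)}$ anchors. This bound is only polynomial once $k\ge n/\log n$, and they showed that linearly many anchors suffice for a suitable $k=O(n)$.

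We show that superpolynomial lower bounds survive well past this point. For every constant $\epsilon>0$ we give a polynomial-time computable function that needs $n^{\Omega(\log n)}$ real anchors for every $k\le n^{3/2-\epsilon}$, even to be computed correctly on $51\%$ of the inputs. Replacing $3/2$ by a larger constant would give new gate lower bounds for depth-two circuits made of a symmetric gate over threshold gates.

We also prove a hierarchy in $k$. For all constants $\alpha\ge1$ and $\epsilon>0$ there is a (non-explicit) function that has a representation with at most $n^{\alpha}$ anchors, but needs $n^{\Omega(\log n)}$ anchors, again on average, when $k\le n^{\alpha-\epsilon}$. Both results come from a restriction theorem for representations with up to $n^{c\log n}$ anchors, where $c>0$ is a small constant.
\end{abstract}

\section{Introduction}

A basic question about any classification rule is which concepts it can express with few parameters. The $k$-nearest neighbors rule has two resources: the number $m$ of labeled points, called \emph{anchors}, that it stores, and the number $k$ of them that vote on each input. Hajnal, Liu and Tur\'an~\cite{HLT} began the study of these resources for functions on $\{0,1\}^n$. They asked for strong lower bounds on $m$ for explicit\footnote{A function is \emph{explicit} if it is computable in polynomial time.} functions.

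DiCicco, Podolskii and Reichman~\cite{DPR} gave an answer for sublinear $k$. They simulate $k$ neighbors by a single neighbor with $\binom mk$ anchors, and deduce that inner product needs $2^{\Omega(n/k)}$ anchors. They also simulate circuits with a symmetric top gate, using a number of neighbors proportional to the circuit size. Thus superpolynomial lower bounds for \emph{all} $k$ would settle open problems in circuit complexity. Between these two results lies the question of how large $k$ can be before lower bounds run out.

The first method stops short of $k=n$, because $\binom mk$ then exceeds the size of the cube. The obstacle from circuit complexity appears only at $k\approx n^{3/2}$. We obtain superpolynomial lower bounds throughout the range in between, up to a factor of $n^\epsilon$.

\paragraph{Our results}
For every constant $\epsilon>0$, we give an explicit function that needs $n^{\Omega(\log n)}$ anchors whenever $k\le n^{3/2-\epsilon}$ (Theorem~\ref{th:explicit}). The anchors may be arbitrary real vectors, and the bound also holds for the closure $\closkNN$ of~\cite{DPR}. It is an average-case bound: with fewer anchors, one cannot agree with the function on $51\%$ of the inputs. To our knowledge, no superpolynomial bound for an explicit function and real anchors was known for any $k\ge n$. We also know of no earlier superpolynomial average-case bound for an explicit function in this model, even for $k=1$.

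Next, we show that additional neighbors remain useful at every polynomial scale. For all constants $\alpha\ge1$ and $\epsilon>0$, there is a function with a representation of size at most $n^\alpha$ that needs $n^{\Omega(\log n)}$ anchors, on average, if only $n^{\alpha-\epsilon}$ neighbors may vote (Theorem~\ref{th:hierarchy}). This function is obtained by the probabilistic method. A direct count of representations cannot prove such a result, since the weaker model has far more parameters than the stronger one.

Both results follow from a restriction theorem (Theorem~\ref{th:restriction}). Given a representation with at most $n^{c\log n}$ anchors, for a small constant $c$, it produces random low-dimensional cubes on which about $k/\sqrt n$ anchors determine most of the values, up to a factor of $n^{\epsilon}$.

Our lower bounds are quasi-polynomial, not exponential. For exact computation with $k\le n^{1-\epsilon}$, the bound of~\cite{DPR} remains the larger one.

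\paragraph{Related work}
Hajnal et al.~\cite{HLT} proved that inner product needs exponentially many anchors for $k=1$ and linearly many for arbitrary $k$. Their bound for $k=1$ and the bound of \cite[Corollary~4]{DPR} rest on sign-rank~\cite{Forster}, so they concern exact computation. Anthony~\cite{Anthony} recently showed that almost all functions need more than $2^{n-1}/n^2$ anchors for every $k$. Kilic, Sima and Bruck~\cite{KSB} study the bit-complexity of anchors, which we leave unrestricted.

The exponent $3/2$ comes from Kane and Williams~\cite{KW}, who proved that Andreev's function~\cite{Andreev} needs $\widetilde\Omega(n^{3/2})$ gates in depth-two threshold circuits. We follow their plan: hide a random table in the input, restrict, and count. Their restriction simplifies a \emph{fixed} list of fewer than $n^{3/2}$ gates. In our setting there are superpolynomially many anchors, and the distance at which an anchor starts to vote changes with the input. The parameter $k$ resembles the energy of a threshold circuit. Exponential size bounds are known for circuits of sublinear energy, under restrictions on depth or weights~\cite{UT,UA}.

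The restriction theorem uses several known ideas. Lemma~\ref{lem:cube} adapts Kane's argument for unions of halfspaces~\cite{Kane}. Lemma~\ref{lem:extreme}(a) is a form of the rectangle lemma for threshold functions in~\cite{TV,CMMS}. Evaluating a threshold function from a few bits per block is in the spirit of~\cite{Nisan}. Random samples are used to bracket an order statistic in~\cite{FR,CS}, and entropy is used to bound a number of conditioning steps in~\cite{RT}. The main new step is Lemma~\ref{lem:pivot}, which finds one anchor whose distance usually has rank comparable to $k$.

\paragraph{Organization}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:restriction} states the restriction theorem and outlines its proof. Section~\ref{sec:bounds} derives the lower bounds and the hierarchy. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

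We fix the following notation.

\medskip
\begin{tabular}{|l}
Logarithms are to base $2$, and $\ind[\cdot]$ is the indicator of a condition.\\
$T\ge40$ is an even constant, and $q$ is a power of two that tends to infinity.\\
$\lambda=\log q$, \quad $K=q^T$, \quad $b=q^{16}$.\\
An input $x=(x_1,\dots,x_K)$ consists of $K$ \emph{blocks} $x_i\in\{0,1\}^b$.\\
$\dist(f,\cC)$ is the least fraction of inputs on which $f$ differs from a member of $\cC$.
\end{tabular}

\subsection{Boolean functions}

\begin{definition}
A \emph{$\kNN$ representation} consists of an integer $k\ge1$ and $m\ge k$ anchors in $\mathbb R^n$, each labeled $0$ or $1$. It outputs $1$ on $x\in\{0,1\}^n$ if at least $k/2$ of the $k$ anchors closest to $x$ in Euclidean distance have label $1$. A function has a \emph{$\closkNN$ representation} with these parameters if it is obtained from such a function by identifying variables and fixing variables.
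\end{definition}

Ties in distance are broken by a fixed order of the anchors. This covers the usual convention that no tie may affect the vote.

\begin{definition}\label{def:F}
Let $1\le\ell\le b$ and $d=2^\ell$. Given $x$, compute the bitwise sum $y=x_1\oplus\dots\oplus x_K$ and read its first $\ell\lfloor b/\ell\rfloor$ bits as $\lfloor b/\ell\rfloor$ integers of $\ell$ bits each. Let $\addr(x)$ be the sum of these integers modulo $d$. For a \emph{table} $\tau\in\{0,1\}^{\mathbb Z_d}$, put
\[
F_\tau(x)=\tau(\addr(x)).
\]
\end{definition}

\subsection{Function classes}

\begin{definition}
An \emph{$(m,k)$-vote} is a function given by $m$ labeled affine forms $L_1,\dots,L_m$ whose values are distinct at every input. It outputs $1$ if at least $k/2$ of the $k$ smallest forms have label $1$.
\end{definition}

For Boolean $x$ we have $\|x-p\|^2=\sum_i(1-2p_i)x_i+\|p\|^2$, which is affine in $x$. Adding tiny constants to these forms breaks ties in the prescribed way, and votes are closed under identifying and fixing variables. Hence every function with an $m$-anchor $\closkNN$ representation is an $(m,k)$-vote. All our lower bounds are proved for votes.

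\begin{definition}
$\cC(\ell,M)$ is the class of functions on $\{0,1\}^\ell$ of the following kind. There are at most $M$ labeled affine forms with distinct values at every input, and integers $k',\theta$. The output is $1$ if at least $\theta$ of the $k'$ smallest forms have label $1$.
\end{definition}

\begin{lemma}\label{lem:count}
If $1\le M\le2^\ell$, then $|\cC(\ell,M)|\le2^{O(M\ell^2)}$.
\end{lemma}

\begin{proof}
This is the usual sign-pattern count (see \cite{HLT,Anthony}). The order of the forms at all inputs is determined by the signs of at most $M^22^\ell$ linear functions of at most $M(\ell+1)$ coefficients. So there are at most $(M^22^\ell+1)^{M(\ell+1)}$ possibilities. The number of forms, the labels, $k'$ and $\theta$ contribute a factor of $2^{O(M)}$.
\end{proof}

A \emph{$\SYM\circ\THR$ circuit with $S$ gates} applies a symmetric function to $S$ threshold functions of the input.

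\subsection{Boxes and cubes}

A \emph{box} is a product $B=B_1\times\dots\times B_K$ of nonempty sets $B_i\subseteq\{0,1\}^b$. Block $i$ is \emph{live} if $|B_i|>1$. Suppose that $B$ has $\ell$ live blocks. Choose two independent uniform values from $B_i$ for each of them. For $z\in\{0,1\}^\ell$, let $x^z\in B$ be the point in which the bits of $z$ select between these values. We call $Q=(x^z)_z$ a \emph{random cube} in $B$ and write $f|_Q(z)=f(x^z)$. Each $x^z$ is uniform in $B$, and every affine form in $x$ becomes an affine form in $z$.

\section{$\kNN$ vs.\ random restrictions}\label{sec:restriction}

\begin{theorem}\label{th:restriction}
There is an absolute constant $c_0>0$ such that the following holds for every $\delta\in(0,1/2)$ and all sufficiently large $q$. Let $f$ be an $(m,k)$-vote on $(\{0,1\}^b)^K$ with $\log m\le c_0\delta^2\lambda^2$. Let $1\le\ell\le\lambda^2$ and
\[
M=q^6\bigl(1+k/\sqrt K\bigr).
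\]
Then there is a random box $B$ with exactly $\ell$ live blocks such that:
\begin{enumerate}
\item[(a)] a uniform point of $B$ is uniformly distributed in $(\{0,1\}^b)^K$;
\item[(b)] every live block has $|B_i|\ge2^{b-b/q}$;
\item[(c)] a random cube $Q$ in $B$ satisfies $\E\,\dist(f|_Q,\cC(\ell,M))\le\delta$.
\end{enumerate}
\end{theorem}

The bound $M$ does not depend on $m$. The proof is in Appendix~\ref{sec:proofs}, and we outline it here.

Fixing variables at random does not keep the set of neighbors stable. Parity has a representation with $n+1$ anchors in which every bit flip changes the nearest anchor~\cite{HLT}. By replicating these anchors, one can make all $k$ neighbors change. We therefore also allow each live block to disclose a small fraction of its bits of information. This preserves the product structure, and it is enough to sort a small sample of anchors by distance. The proof then has three steps.

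First, we find a \emph{pivot}: a single anchor that is usually farther than the $k$ nearest ones, but has few anchors in front of it. Let $J$ be a random near neighbor of the input. If $J$ is hard to predict, it beats the best of $q$ sampled candidates, which a typical candidate does with probability at most $1/q$. Beating a fixed anchor is a halfspace condition, and an unlikely halfspace is already visible in one of the two halves of the input. So revealing a random half of the live blocks gives $\Omega(\log q)$ bits of information about $J$. We can afford $\log q$ halvings, and this is the source of the bound $\log m=O(\log^2q)$.

Second, we enclose the $k$th nearest anchor between two pivots and move them together. Each round divides the number of live blocks by $q$ and the number of uncertain anchors by nearly $\sqrt q$.

Third, we pass to a random cube and show that only a few anchors are uncertain anywhere on it.

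\section{New bounds for the $k$-nearest neighbors complexity of Boolean functions}\label{sec:bounds}

\subsection{A lower bound for superlinear $k$}

The conditioning in Theorem~\ref{th:restriction} could fix Andreev's address, which consists of $O(\log n)$ parities. The address in Definition~\ref{def:F} is designed to survive it. The next lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:collision}
Let $q$ be large and $2\le\ell\le\lambda^2$, and let $Q$ be a random cube in a box with $\ell$ live blocks that satisfies Theorem~\ref{th:restriction}(b). If $z$ and $z'$ differ in at least two coordinates, then $\Pr[\addr(x^z)=\addr(x^{z'})]\le3/d$.
\end{lemma}

\begin{lemma}\label{lem:table}
Let $17\lambda\le\ell\le\lambda^2$ and $d=2^\ell$. There is a set of \emph{good} tables, containing a $1-o(1)$ fraction of all tables, with the following property. For fixed $\delta\in(0,1/2)$ and good $\tau$, every $(m,k)$-vote with
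\[
\log m\le c_0\delta^2\lambda^2\qquad\text{and}\qquad k\le d\sqrt K/q^8
\]
agrees with $F_\tau$ on at most a $1/2+\delta+o(1)$ fraction of the inputs.
\end{lemma}

\begin{proof}
A cube defines an \emph{address map} $\pi(z)=\addr(x^z)$. The bitwise sum of the blocks of $x^z$ is an affine function of $z$ over $\mathbb F_2$, so there are at most $2^{(\ell+1)b}$ address maps. Call $\pi$ \emph{spread} if $\Pr_{z,z'}[\pi(z)=\pi(z')]\le\ell^2/d$. Call $\tau$ good if
\[
\Pr_z[\tau(\pi(z))=\psi(z)]\le1/2+1/\ell
\]
for every spread address map $\pi$ and every $\psi\in\cC(\ell,d/q)$.

Fix $\pi$ and $\psi$, and choose $\tau$ at random. The agreement has mean $1/2$. It is a sum of independent terms, one for each address $a$, and the term for $a$ lies in $[0,\Pr_z[\pi(z)=a]]$. By Hoeffding's inequality, the condition fails with probability at most $\exp(-2d/\ell^4)$. Lemma~\ref{lem:count} and $b\le d/q$ show that there are $2^{O(d\ell^2/q)}$ pairs $(\pi,\psi)$. Since $\ell^6=o(q)$, almost all tables are good.

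Now let $\tau$ be good and apply Theorem~\ref{th:restriction} to a vote $f$ as in the statement. We have $M\le q^6+d/q^2\le d/q$. By Lemma~\ref{lem:collision}, the expected value of $\Pr_{z,z'}[\pi(z)=\pi(z')]$ is at most $(\ell+4)/d$. So $\pi$ is spread with probability $1-o(1)$. By part (a), the agreement of $f$ with $F_\tau$ equals their expected agreement on $Q$. This is at most
\[
\E\,\dist(f|_Q,\cC(\ell,M))+\Pr[\pi\text{ is not spread}]+1/2+1/\ell\le1/2+\delta+o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:explicit}
There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/2]$ there is an explicit family $F_n\colon\{0,1\}^n\to\{0,1\}$ such that, for every $\delta\in(0,1/2)$ and all sufficiently large $n$, any function that has a $\closkNN$ representation with
\[
k\le n^{3/2-\epsilon}\qquad\text{and at most}\qquad n^{c\epsilon^2\delta^2\log n}\ \text{ anchors}
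\]
agrees with $F_n$ on at most a $1/2+\delta$ fraction of the inputs.
\end{theorem}

\begin{proof}
Let $T$ be the least even integer with $T\ge32/\epsilon$. Let $q$ be the largest power of two with $Kb+K\le n$. Then $n=\Theta(q^{T+16})$, so $\lambda=\Omega(\epsilon\log n)$ with an absolute constant once $n$ is large. Take $d=K$. The input of $F_n$ consists of a table $\tau$, the $K$ blocks $x$, and unused variables, and the output is $F_\tau(x)$.

Since $\epsilon(T+16)>32$, we have $n^{3/2-\epsilon}\le q^{3T/2-8}=d\sqrt K/q^8$ for large $n$. Fixing $\tau$ and the unused variables turns the given function into an $(m,k)$-vote in $x$. For a small enough $c$, Lemma~\ref{lem:table} applies to this vote with $\delta/2$ in place of $\delta$. Averaging over the fixed variables bounds the agreement by $1/2+\delta/2+o(1)$.
\end{proof}

\subsection{A hierarchy in $k$}

For the upper bound we use the following version of \cite[Theorems 6 and 7]{DPR}. We include the proof in order to record the value of $k$.

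\begin{lemma}\label{lem:simulate}
Let $f$ be computed by a $\SYM\circ\THR$ circuit with $S$ gates. Then $f$, with one unused variable added, has a $\kNN$ representation with $k=2S+1$ and $4S+2$ anchors.
\end{lemma}

\begin{proof}
For each gate choose an affine form $L$ that is at most $-2$ when the gate outputs $1$ and at least $2S+3$ otherwise. Take $L$ and $L+1$ with opposite labels. Add the constant forms $1,\dots,2S+2$. For $0\le t\le S$, label the constant $2(S-t)+1$ with the output of the circuit when $t$ gates fire, and give the constant $2(S-t)+2$ the opposite label. If $t$ gates fire, the $2S+1$ smallest forms consist of $S$ oppositely labeled pairs and the constant $2(S-t)+1$. After a small perturbation of the constant terms, $f$ is therefore a $(4S+2,2S+1)$-vote.

To turn a form $L_j(x)=\langle a_j,x\rangle+\theta_j$ into an anchor, let $p_j=((1,\dots,1)-a_j)/2$ and $r_j=(R+\theta_j-\|p_j\|^2)^{1/2}$ for a large $R$. If $x_0$ is the unused variable, the squared distance from $(x,x_0)$ to $(p_j,r_j)$ is $L_j(x)+R+x_0(1-2r_j)$. The differences $r_i-r_j$ tend to $0$ as $R\to\infty$. So for large $R$ the distances are ordered like the forms.
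\end{proof}

\begin{theorem}\label{th:hierarchy}
For all constants $\alpha\ge1$ and $\epsilon\in(0,1/2]$ there are functions $f_n\colon\{0,1\}^n\to\{0,1\}$ such that, for every $\delta\in(0,1/2)$ and all sufficiently large $n$:
\begin{enumerate}
\item $f_n$ has a $\kNN$ representation with at most $n^\alpha$ anchors, for some $k\le n^\alpha$;
\item any function that has a $\closkNN$ representation with $k\le n^{\alpha-\epsilon}$ and at most $n^{c\epsilon^2\delta^2\log n}$ anchors agrees with $f_n$ on at most a $1/2+\delta$ fraction of the inputs.
\end{enumerate}
Here $c$ is the constant of Theorem~\ref{th:explicit}.
\end{theorem}

\begin{proof}
Choose $T$ and $q$ as in the proof of Theorem~\ref{th:explicit}. Let $d=2^\ell$ be the largest power of two with $d\sqrt K\,q^{17}\le n^\alpha$. For large $n$ we have $17\lambda\le\ell\le\lambda^2$ and
\[
d\sqrt K/q^8\ge n^\alpha/(2q^{25})\ge n^{\alpha-\epsilon}.
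\]
Fix a good table $\tau$.

We approximate each parity by the standard truncation (see \cite[Theorem 1.4]{KW}). Bit $s$ of $x_1\oplus\dots\oplus x_K$ is the parity of the column sum $\sum_i x_{i,s}$. Let $W=\lambda\sqrt K$. Define $f_n$ like $F_\tau$, except that each column sum is first replaced by the nearest integer in $[K/2-W,K/2+W]$. The other $n-Kb\ge1$ variables are unused. By Hoeffding's inequality, $f_n$ differs from $F_\tau$ on at most a $2b\exp(-2\lambda^2)=o(1)$ fraction of the inputs. So Lemma~\ref{lem:table}, with $\delta/2$ in place of $\delta$, gives the second claim.

A truncated parity equals a constant plus the number of gates that fire among $2W$ threshold gates. It enters the address with a weight less than $d$, which we realize by repeating the gates. Hence $f_n$ has a $\SYM\circ\THR$ circuit with $S\le2Wbd$ gates. Lemma~\ref{lem:simulate} gives a representation with $4S+2\le d\sqrt K\,q^{17}\le n^\alpha$ anchors.
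\end{proof}

\begin{remark}
The proof shows that $k=\Theta(S)$ in Lemma~\ref{lem:simulate} is nearly necessary. For circuits of polynomial size it cannot be reduced by a factor of $n^{\epsilon}$ in general, even at the price of an arbitrary polynomial increase in the number of anchors.
\end{remark}

\begin{remark}
Suppose that Theorem~\ref{th:explicit} held for all $k\le n^{3/2+\epsilon}$, even only for exact computation. By Lemma~\ref{lem:simulate}, an explicit function would then need $\Omega(n^{3/2+\epsilon})$ gates in $\SYM\circ\THR$ circuits. To our knowledge this is open. The method of~\cite{KW} stops at $n^{3/2}$, and the larger bounds we know for depth-two threshold circuits, such as~\cite{ACW}, are for functions in $\mathsf{E}^{\mathsf{NP}}$.
\end{remark}

\section{Conclusion}

Superpolynomial lower bounds for $k$-nearest neighbors extend to every exponent of $k$ below $3/2$, and they hold on average. The main question left open is whether they can be made exponential. Our argument loses most in Lemma~\ref{lem:pivot}, where halving the number of live blocks buys only logarithmically many bits. It would also be interesting to prove Theorem~\ref{th:hierarchy} for explicit functions when $1\le\alpha\le3/2$, and to reduce the advantage $\delta$ to an inverse polynomial.

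\appendix

\section{Omitted proofs}\label{sec:proofs}

\subsection{Setting for Theorem~\ref{th:restriction}}

Let $c_0=1/1210$, $\delta_0=\delta/11$ and $k^*=k+\sqrt K$. By adding forms that are larger than all others at every input, we may assume that $m\ge4k^*$. For large $q$ we still have $\log m\le\delta_0^2\lambda^2/9$. We write $\negl$ for any quantity that is at most $2^{-\omega(\lambda^2)}$, and call it \emph{negligible}. It stays negligible when multiplied by a polynomial in $m$, $q$ and $2^\ell$.

We identify forms with their indices and write $i\prec j$ at $x$ if $L_i(x)<L_j(x)$. Let $V_r(x)$ be the set of the first $r$ forms in this order. For a set $C$ of forms, let $\rk_x(j;C)$ be the number of $i\in C$ with $i\preceq j$. We omit $C$ when it contains all forms. Two sentinels $\bot$ and $\top$ come before and after all forms, and have ranks $0$ and $|C|+1$ respectively.

A \emph{halfspace} is a function $h(x)=\ind[\sum_ig_i(x_i)>\theta]$, where the $g_i$ are arbitrary real functions of single blocks. Comparisons of forms and their negations are halfspaces. A halfspace keeps this shape when blocks are merged or fixed.

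Let $X$ be a uniform input. We describe a random process that maintains a box containing $X$. Its \emph{history} consists of its random choices and of everything it has learned about $X$. Given the history, $X$ is always uniform in the current box. Within a step, probabilities are conditioned on the history at the start of that step unless we say otherwise. We write $\Pr[h]$ for $\Pr[h(X)=1]$. The process has three operations.

\begin{itemize}
\item \emph{Revealing} block $i$ replaces $B_i$ by $\{X_i\}$.
\item \emph{Shrinking by $p$} splits the live blocks into $p$ parts of equal size, chooses one part uniformly, and reveals all the other parts.
\item \emph{Refining by a halfspace $h$} sorts each live $B_i$ by $g_i$, cuts it into $2^{\lambda^3}$ intervals of equal size, and keeps the interval that contains $X_i$.
\end{itemize}

The process will make $O(q^{14})$ refinements. So the size of each live $B_i$ is always a power of two and is at least $2^{b-q^{15}}=2^{b-b/q}$. The process may also \emph{abort}, after which it makes no more refinements.

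\subsection{Lemmas on halfspaces}

\begin{lemma}\label{lem:refine}
After refining by $h$, the function $h$ is constant on the box except with negligible probability.
\end{lemma}

\begin{proof}
Let $N=2^{\lambda^3}$ and let $K'$ be the number of live blocks. The possible new boxes are indexed by $c\in\{1,\dots,N\}^{K'}$. If $h=1$ somewhere in box $c$, then $h=1$ everywhere in box $c+(j,\dots,j)$ for every $j\ge1$. So each diagonal line contains at most one box on which $h$ is not constant. There are at most $K'N^{K'-1}$ such lines, and the probability is at most $K/N$.
\end{proof}

From now on we abort if a refinement leaves its halfspace nonconstant. Otherwise the history determines $h(X)$.

\begin{lemma}\label{lem:select}
Given a set $C$ of forms and an integer $0\le r\le|C|+1$, there is a procedure $\Select(C,r)$ that makes at most $q^{14}$ refinements and returns $t\in C\cup\{\bot,\top\}$. Except with negligible probability, it does not abort and
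\[
|\rk_X(t;C)-r|\le|C|/q^3+1.
\]
It returns $\bot$ exactly when $r=0$ and $\top$ exactly when $r=|C|+1$.
\end{lemma}

\begin{proof}
Suppose that $1\le r\le|C|$. Draw $R=q^7$ independent uniform samples from $C$, refine by all comparisons between them, and return the sample in position $\lceil rR/|C|\rceil$. Fix $X$. If the rank of this sample is below $r-|C|/q^3$, then the number of samples with such a rank exceeds its mean by at least $R/q^3$. If the rank is above $r+|C|/q^3+1$, then the number of samples of rank at most this value falls short of its mean by at least $R/q^3$. By Hoeffding's inequality, each event has probability at most $\exp(-2q)$.
\end{proof}

\begin{lemma}\label{lem:extreme}
Let $h$ be a halfspace. Split the live blocks into parts, and let $X_{(a)}$ be the content of part $a$.
\begin{enumerate}
\item[(a)] If there are two parts, there are sets $E_1,E_2$ with $\Pr[X_{(a)}\in E_a]\le\sqrt{\Pr[h]}$ such that $h(X)=1$ implies $X_{(1)}\in E_1$ or $X_{(2)}\in E_2$.
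\item[(b)] Suppose that we shrink by $q$, and let $\Pr'$ denote probability in the new box. For every set $G$ of inputs,
\[
\E\Bigl[\,{\Pr}'[h,\,X\in G]\cdot\ind\bigl[{\Pr}'[h]\le q^{-2}\bigr]\Bigr]\le\frac{\lambda^2}{q}\Pr[h,\,X\in G]+\negl.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_a$ be the probability that a fresh value of part $a$ contributes at least as much to the sum defining $h$ as $X_{(a)}$ does. The variables $\sigma_a$ are independent, and $\Pr[\sigma_a\le\beta]\le\beta$ for every $\beta\ge0$.

(a) If $h(X)=1$, then $\Pr[h]\ge\sigma_1\sigma_2$. Let $E_a$ be the set on which $\sigma_a\le\sqrt{\Pr[h]}$.

(b) If $h(X)=1$ and part $a$ stays live, then $\Pr'[h]\ge\sigma_a$. So the left side is at most the probability that $h(X)=1$, $X\in G$ and the chosen part has $\sigma_a\le q^{-2}$. The probability that at least $\lambda^2$ parts have $\sigma_a\le q^{-2}$ is at most $(q\cdot q^{-2})^{\lambda^2}=\negl$. For every other $X$, such a part is chosen with probability at most $\lambda^2/q$.
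\end{proof}

For the next lemma, arrange some of the live blocks into $\ell'\le\lambda^2$ groups of $p$ parts each, where $q\le p\le q^6$. Choose one part from each group, uniformly and independently. Let $Y$ be uniform in the box and independent of $X$. Let $Q$ consist of the $2^{\ell'}$ points obtained from $X$ by copying some of the chosen parts from $Y$. Put $\eta=\lambda^2/\sqrt p$.

If there is one group and it contains all live blocks, we write $Q=\{X,X'\}$. Given the box obtained by shrinking to the chosen part, $X$ and $X'$ are then independent uniform points of that box.

\begin{lemma}\label{lem:cube}
\begin{enumerate}
\item[(a)] For $Q=\{X,X'\}$ and any halfspace $h$,
\[
\Pr[h(X)\ne h(X')]\le4\eta\min\{\Pr[h],1-\Pr[h]\}+\negl.
\]
\item[(b)] Consider at most $m$ halfspaces, and let $\kappa\ge1$. The probability that at most $\kappa$ of them hold at $X$, while at least $2\kappa$ of them hold somewhere on $Q$, is $O(\ell'\eta)$.
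\end{enumerate}
\end{lemma}

\begin{proof}
Fix a halfspace $h$. Order the values of each part by their contribution to $h$, breaking ties in a fixed way. Let $X^+$ and $X^-$ be the points of $Q$ that take the larger and the smaller value, respectively, in every chosen part.

The larger of two uniform values of part $a$ has a density $\rho_a$ with respect to the uniform distribution, where $0\le\rho_a\le2$ and $\E\rho_a=1$. So $X^+$ has density
\[
\prod_{\text{groups}}\ \frac1p\sum_{a\text{ in the group}}\rho_a(x_{(a)}).
\]
By Hoeffding's inequality, every factor lies in $[1-\eta,1+\eta]$ outside a set of measure $2\ell'\exp(-\lambda^4/2)$. The density never exceeds $2^{\ell'}$. The same holds for $X^-$, with $2-\rho_a$ in place of $\rho_a$. Hence, for every set $S$,
\begin{equation}\label{eq:corner}
\bigl|\Pr[X^\pm\in S]-\Pr[X\in S]\bigr|\le2\ell'\eta\Pr[X\in S]+\negl.
\end{equation}

(a) The probability in question is $\Pr[h(X^+)=1]-\Pr[h(X^-)=1]$. Apply \eqref{eq:corner} to $h^{-1}(1)$ or to its complement.

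(b) Let $U$ be the union of a subfamily $h_1,h_2,\dots$. Let $S_t$ be the set on which $h_t$ is the first of them to hold, and let $X_t^+$ be the point $X^+$ for $h_t$. If $h_t$ is the first halfspace that holds somewhere on $Q$, then $X_t^+\in S_t$. Summing \eqref{eq:corner} over $t$ gives $\Pr[Q\text{ meets }U]\le\Pr[X\in U]+3\ell'\eta$. Since $X\in Q$,
\[
\Pr[X\notin U,\ Q\text{ meets }U]\le3\ell'\eta.
\]
Now put each halfspace in the subfamily independently with probability $1/(2\kappa)$. Given the event in (b), we have $X\notin U$ with probability at least $1/2$. Independently, with probability at least $1-e^{-1/2}>1/3$, we choose a halfspace that fails at $X$ and holds somewhere on $Q$. So the event has probability at most $18\ell'\eta$.
\end{proof}

\subsection{Finding one pivot}

\begin{lemma}\label{lem:pivot}
There is a procedure that either aborts, or leaves $K/q$ blocks live and returns a form $v_0$. With probability at least $1-5\delta_0-o(1)$, it does not abort and $k<\rk_X(v_0)\le4k^*$.
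\end{lemma}

\begin{proof}
Write $V=V_{4k^*}(X)$. For the analysis only, let $J$ be a uniform element of $V$. Given the current history, put $w_j=\Pr[j\in V]$, so that $J$ has distribution $\mu(j)=w_j/(4k^*)$. Call $j$ \emph{rare} if $w_j<q^{-2}$, and let $\phi$ be the probability that $J$ is rare.

As long as $\phi>\delta_0$, we perform the following round. Let $\nu$ be $\mu$ conditioned on the rare forms. Draw $q$ independent samples from $\nu$, refine by all comparisons between them, and let $t$ be the first sample in the order at $X$. Then shrink by $2$. If we complete $\lambda$ rounds, we abort.

We claim that each round gives at least $\delta_0\lambda/9$ bits of mutual information about $J$, conditioned on any history at which the round starts. Let $h_j=\ind[j\prec t]$, and let $p_j$ be the probability of $h_j$ in the refined box, before shrinking. If a refinement aborts, put $p_j=0$. A fresh sample from $\nu$ strictly precedes $q$ other samples with probability at most $1/(q+1)$, so
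\[
\E\sum_j\nu(j)\,p_j\le1/q.
\]
Apply Lemma~\ref{lem:extreme}(a) to $h_j$ in the refined box, obtaining sets $E_{j,1}$ and $E_{j,2}$. If $a$ is the revealed half, put
\[
\cL=\{j\text{ rare}:X_{(a)}\in E_{j,a}\},
\]
and put $\cL=\emptyset$ if a refinement aborts. The new history determines $\cL$. Let $J'$ have distribution $\mu$ and be independent of the new history. By Jensen's inequality,
\[
\Pr[J'\in\cL]\le\E\sum_j\nu(j)\sqrt{p_j}\le q^{-1/2}.
\]

In contrast, $J$ itself often lies in $\cL$. The samples are rare forms chosen independently of $X$, so some sample lies in $V$ with probability at most $q\cdot q^{-2}$. If none does, then $J\prec t$. If in addition $J$ is rare, then $J\in\cL$ for at least one of the two choices of $a$. Hence
\[
\Pr[J\in\cL]\ge(\phi-1/q-\negl)/2\ge\delta_0/4.
\]
By the data processing inequality, the mutual information between $J$ and the new history is at least the relative entropy between these two Bernoulli distributions. This is at least
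\[
\Pr[J\in\cL]\cdot\log\frac1{\Pr[J'\in\cL]}-1\ge\frac{\delta_0\lambda}8-1\ge\frac{\delta_0\lambda}9,
\]
which proves the claim.

The entropy of $J$ is at most $\log m\le\delta_0^2\lambda^2/9$. By the chain rule, the expected number of rounds is at most $\delta_0\lambda$. So we complete $\lambda$ rounds with probability at most $\delta_0$.

Suppose that we stop with $\phi\le\delta_0$, and let $C$ be the set of forms that are not rare. Then $2k^*\le|C|\le4k^*q^2$ and $\E|V\setminus C|\le4\delta_0k^*$. So $|V\cap C|\ge3k^*$ with probability at least $1-4\delta_0$. Let $v_0=\Select(C,2k^*)$. Except with negligible probability, $k^*<\rk_X(v_0;C)<3k^*$. Since $V\cap C$ is an initial segment of $C$, these two events give $v_0\in V$ and $\rk_X(v_0)>k$. Finally, reveal blocks until $K/q$ are live.
\end{proof}

\subsection{Moving two pivots together}

Put
\[
G=\{x:\rk_x(v_0)<8k^*\}.
\]
This set stays fixed from now on. We discard the inputs outside $G$ when counting errors, because they could dominate the expectation.

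A \emph{configuration} consists of the current box, two pivots $u,v$ (forms or sentinels), and a set $P$ of forms that we predict to be among the first $k$. The \emph{error} of a form $j$ is the halfspace
\[
e_j=\begin{cases}\ind[j\succ u]&\text{if }j\in P,\\ \ind[j\prec v]&\text{if }j\notin P.\end{cases}
\]
The pivots are \emph{valid at $x$} if $\rk_x(u)\le k<\rk_x(v)$. In that case
\begin{equation}\label{eq:valid}
V_k(x)\,\triangle\,P\subseteq\{j:e_j(x)=1\}.
\end{equation}
Call $j$ \emph{heavy} if $\Pr[e_j]>q^{-2}$, and \emph{light} otherwise. A configuration is \emph{$A$-tight} if:
\begin{enumerate}
\item[(i)] $u\prec v$ everywhere in the box;
\item[(ii)] $\Pr[X\notin G]\le q^{-2}/2$;
\item[(iii)] $\sum_j\Pr[e_j,\,X\in G]\le A$;
\item[(iv)] $\sum_{j\text{ light}}\Pr[e_j,\,X\in G]\le A/\sqrt q$.
\end{enumerate}

\begin{lemma}\label{lem:round}
Given an $A$-tight configuration with $A\ge q$, there is a procedure that makes $O(q^{14})$ refinements and either aborts, or shrinks by $q$ and returns a configuration satisfying \textup{(i)}. Each of the following events has probability $O(1/\lambda)$.
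\begin{enumerate}
\item[(a)] $X\in G$ and the old pivots are valid at $X$, but the procedure aborts or the new pivots are not valid at $X$.
\item[(b)] The procedure does not abort, and \textup{(iii)} or \textup{(iv)} fails for the new configuration with $A'=\lambda^4A/\sqrt q$ in place of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be the set of heavy forms. By (ii), every $j\in C$ has $\Pr[e_j,X\in G]\ge\Pr[e_j]/2$. Hence
\begin{equation}\label{eq:heavy}
\sum_{j\in C}\Pr[e_j]\le2A\qquad\text{and}\qquad|C|\le2q^2A.
\end{equation}
Put $k_C=k-|P\setminus C|$ and $D=\lceil\lambda A/\sqrt q+2A/q\rceil+2=O(\lambda A/\sqrt q)$. The procedure is as follows.
\begin{enumerate}
\item Abort if $\bigl||P|-k\bigr|>\lambda A$.
\item Let $r_u$ and $r_v$ be the integers in $[0,|C|+1]$ nearest to $k_C-D$ and $k_C+D$. Let $u_1=\Select(C,r_u)$ and $v_1=\Select(C,r_v)$.
\item Refine by the comparisons among $u,v,u_1,v_1$. Let $u'$ be the later of $u$ and $u_1$, and let $v'$ be the earlier of $v$ and $v_1$. Abort unless $u'\prec v'$.
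\item Shrink by $q$, and write $\Pr'$ for probability in the new box.
\item Form $P'$. Each $j\notin C$ belongs to $P'$ exactly when it belongs to $P$. Each $j\in C$ is put inside or outside $P'$ so as to minimize $\Pr'[e'_j]$, where $e'_j$ is its error for $u',v',P'$.
\end{enumerate}
By Lemma~\ref{lem:select} and \eqref{eq:heavy}, except with negligible probability,
\begin{equation}\label{eq:ranks}
|\rk_X(u_1;C)-r_u|\le2A/q+1\qquad\text{and}\qquad|\rk_X(v_1;C)-r_v|\le2A/q+1.
\end{equation}

\emph{Validity.} By (iii), (iv) and Markov's inequality, we may discard an event of probability $2/\lambda$ and assume the following: if $X\in G$, then at most $\lambda A$ errors hold at $X$, and at most $\lambda A/\sqrt q$ of them belong to light forms. Suppose that $X\in G$ and the old pivots are valid. By \eqref{eq:valid}, step~1 does not abort, and
\[
\bigl||V_k(X)\cap C|-k_C\bigr|\le\lambda A/\sqrt q.
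\]
If $u_1\ne\bot$, then $r_u\le k_C-D$, so \eqref{eq:ranks} gives $\rk_X(u_1;C)\le|V_k(X)\cap C|$. As $V_k(X)\cap C$ is an initial segment of $C$, we get $u_1\in V_k(X)$. Likewise, if $v_1\ne\top$, then $r_v\ge k_C+D$ and $v_1\in C\setminus V_k(X)$. Thus $u'$ and $v'$ are valid, and in particular $u'\prec v'$. This proves (a).

In the rest of the proof, aborted runs contribute zero to every expectation.

\emph{Total error.} For a form that keeps its side of $P$, the new error implies the old one, since $u\preceq u'$ and $v'\preceq v$. So the forms outside $C$ contribute at most $A/\sqrt q$, in expectation, to the new sum in (iii).

For $j\in C$, let $h_j=\ind[j\preceq u_1]$. Step~5 ensures that
\begin{equation}\label{eq:newerror}
{\Pr}'[e'_j]\le\min\{{\Pr}'[h_j],1-{\Pr}'[h_j]\}+{\Pr}'[u_1\prec j\prec v_1].
\end{equation}
By \eqref{eq:ranks}, the last terms sum to $O(D)$ in expectation.

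To bound the first terms, consider the two initial segments $Z=\{j\in C:j\preceq u\}$ and $Z_1=\{j\in C:j\preceq u_1\}$ at $X$, and put $P_C=P\cap C$. By (i), every form in $Z\triangle P_C$ has $e_j(X)=1$. So $\E|Z\triangle P_C|\le2A$ by \eqref{eq:heavy}. Since initial segments are nested,
\[
|Z_1\triangle P_C|\le\bigl||Z_1|-|Z|\bigr|+|Z\triangle P_C|\le\bigl||Z_1|-|P_C|\bigr|+2|Z\triangle P_C|.
\]
We have $k_C-|P_C|=k-|P|$, so step~1 and \eqref{eq:ranks} give $\bigl||Z_1|-|P_C|\bigr|=O(\lambda A)$. Therefore $\E|Z_1\triangle P_C|=O(\lambda A)$. None of this requires the pivots to be valid.

Let $\Pr''$ denote probability in the box just before step~4. Using $h_j=0$ for $j\in P_C$ and $h_j=1$ for $j\in C\setminus P_C$, we get
\[
\E\sum_{j\in C}\min\{{\Pr}''[h_j],1-{\Pr}''[h_j]\}\le\E|Z_1\triangle P_C|=O(\lambda A).
\]
Since $\min\{s,1-s\}\le2s(1-s)$ for $s\in[0,1]$, Lemma~\ref{lem:cube}(a) shows that shrinking multiplies this expectation by at most $4\lambda^2/\sqrt q$, up to a negligible additive term. Together with \eqref{eq:newerror}, the new sum in (iii) has expectation $O(\lambda^3A/\sqrt q)=O(A'/\lambda)$.

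\emph{Light error.} Let $\tilde e_j$ be the error of $j$ for the pivots $u',v'$ and the old set $P$. It is determined before step~4, and it implies $e_j$. A form that keeps its side has $e'_j=\tilde e_j$. By Lemma~\ref{lem:extreme}(b), such forms contribute at most $\lambda^2A/q+\negl$, in expectation, to the new sum in (iv).

A form that changes sides lies in $C$, and it contributes at most $q^{-2}$ to that sum. Since $u'\prec v'$, at least one of $e'_j$ and $\tilde e_j$ holds at every point of the box. So if the form becomes light, then $\Pr'[e_j]\ge1-q^{-2}\ge1/2$. By \eqref{eq:heavy}, the expected number of such forms is at most $4A$. Hence the new sum in (iv) has expectation $O(\lambda^2A/q)=O(A'/(\lambda^2\sqrt q))$.

Markov's inequality, applied to both sums, proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{th:restriction}}

\begin{proof}
Run Lemma~\ref{lem:pivot} and then shrink by $q^6$. Let $\gamma$ be the probability that $X\notin G$ in the resulting box. Apply Lemma~\ref{lem:cube}(b) to the halfspaces $\ind[j\preceq v_0]$ with $\kappa=4k^*$, one group and $p=q^6$. It gives
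\[
\E\bigl[\ind[\rk_X(v_0)\le4k^*]\cdot\gamma\bigr]=O(\lambda^2/q^3).
\]
We abort if $\gamma>q^{-5/2}$. By Markov's inequality, this lowers the success probability in Lemma~\ref{lem:pivot} by only $o(1)$.

Take $u=\bot$, $v=v_0$ and $P=\emptyset$. Fewer than $8k^*$ errors hold at each point of $G$, so this configuration is $A_0$-tight for $A_0=8k^*\sqrt q$. There are $q^{T-7}$ live blocks. Apply Lemma~\ref{lem:round} a total of $r=T-9$ times, with
\[
A_i=A_0(\lambda^4/\sqrt q)^i,
\]
and abort if the configuration after $i$ applications is not $A_i$-tight. The last value is
\[
A_r=8\lambda^{4r}q^5\,k^*/\sqrt K,
\]
so all the $A_i$ are at least $q$. The conditional probability of $X\notin G$ is a martingale that starts at $\gamma\le q^{-5/2}$. Hence (ii) fails at a given stage with probability at most $2q^{-1/2}$. Since $r$ is a constant, we conclude that
\begin{equation}\label{eq:success}
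\Pr[\text{no abort, }X\in G\text{, and the final pivots are valid at }X]\ge1-5\delta_0-o(1).
\end{equation}

Now $q^2$ blocks are live. If the process aborted, reveal blocks until this is the case. Form $\ell$ groups of $q$ live blocks each, choose one block uniformly from each group, and reveal all the others. Let $B$ be the resulting box. Parts (a) and (b) of the theorem hold by construction. A random cube $Q$ in $B$, with $X$ as one of its points, is the cube of Lemma~\ref{lem:cube} with $\ell'=\ell$ and $p=q$.

Let $S$ be the set of forms whose error holds somewhere on $Q$. By (iii), the probability that $X\in G$ and more than $\lambda A_r$ errors hold at $X$ is at most $1/\lambda$. By Lemma~\ref{lem:cube}(b) and \eqref{eq:success}, with probability at least $1-5\delta_0-o(1)$ there is no abort and
\[
|S|<2\lambda A_r\le q^6k^*/\sqrt K=M.
\]

Suppose that this happens, and let $x$ be a point of $Q$ at which the pivots are valid. By \eqref{eq:valid}, $V_k(x)$ consists of $P\setminus S$ together with the first $k-|P\setminus S|$ forms of $S$ at $x$. The set $P\setminus S$ does not depend on $x$. So a single function in $\cC(\ell,M)$ agrees with $f|_Q$ at all such points.

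Given the history, every point of $Q$ has the same distribution as $X$. By \eqref{eq:success}, the expected fraction of points with invalid pivots, on runs that do not abort, is at most $5\delta_0+o(1)$. Altogether,
\[
\E\,\dist(f|_Q,\cC(\ell,M))\le10\delta_0+o(1)\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:collision}}

\begin{proof}
Let $i$ and $i'$ be two live blocks at which $z$ and $z'$ select differently. Condition on all the values that define $Q$, except for the values $y\in B_i$ and $y'\in B_{i'}$ selected by $z$. This fixes $x^{z'}$, while $y$ and $y'$ remain independent and uniform. Now $\addr(x^z)=\chi(y\oplus y'\oplus y_0)$ for a fixed $y_0$. Here $\chi$ is a weighted sum of bits modulo $d$, in which each of the weights $1,2,\dots,2^{\ell-1}$ occurs $\lfloor b/\ell\rfloor$ times.

Let $\omega=e^{2\pi\mathrm i/d}$ and $\xi\in\mathbb Z_d\setminus\{0,d/2\}$. Then $\xi$ is an odd multiple of $2^s$ for some $s\le\ell-2$, so $\omega^{\xi w}=\pm\mathrm i$ for the weight $w=2^{\ell-2-s}$. Consider the $2^b\times2^b$ matrix with entries $\omega^{\xi\chi(y\oplus y'\oplus y_0)}$. It is a tensor product of $b$ matrices of size $2\times2$, each of spectral norm at most $2$. At least $\lfloor b/\ell\rfloor$ of them are, up to exchanging rows,
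\[
\begin{pmatrix}1&\pm\mathrm i\\ \pm\mathrm i&1\end{pmatrix},
\]
which has norm $\sqrt2$. Therefore, for large $q$,
\[
\bigl|\E\,\omega^{\xi\addr(x^z)}\bigr|\le\frac{2^{\,b-\lfloor b/\ell\rfloor/2}}{\sqrt{|B_i||B_{i'}|}}\le2^{\,b/q-\lfloor b/\ell\rfloor/2}\le\frac1d.
\]
The Fourier coefficients at $\xi=0$ and $\xi=d/2$ have modulus at most $1$. By Fourier inversion, $\addr(x^z)$ takes any given value with probability at most $3/d$.
\end{proof}

\end{document}
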